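# A SHORT PROOF OF SAFETY FOR EVENT-TRIGGERED STRUCTURED EXPLORATION WITH GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) show that a Gaussian process (GP) safety filter can be trained online, without leaving the safe set, by probing the system along perturbations of the input direction that looks safest. Their proof rests on a bound for the posterior variance over the whole input set. We give a shorter proof that does not need this bound. Each probe is compared directly with a safe input. The drift cancels in the comparison, and one affine identity bounds the remaining error in the input gain. Safety then follows by inspecting the first exit time. The proof covers the original thresholds for the robustness margin, the sampling time and both tightening constants, and it lowers the dimension factor in the margin from $(m+1)^{3/2}$ to order $\sqrt m$. The same identity gives a bound on the number of triggers. The formula for the confidence multiplier in the original appendix needs a correction, which we justify by a counterexample.

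## 1 INTRODUCTION

A robot with uncertain actuators must try inputs in order to learn their effect, and each trial must itself be safe. Safety filters based on control barrier functions (CBFs) express safety as one inequality on the input (Ames et al., 2017). When this inequality is learned by a GP and tightened by a confidence bound, it may have no solution. Anonymous (2027), cited below as SAE, prevent this by applying a short sequence of probes whenever the uncertainty becomes large. Their main result, SAE Theorem 1, states that the closed loop is safe for all time with high probability. This paper gives a simpler proof of that theorem.

**Related Work.** Earlier methods keep the filter feasible with one exploratory input per event (Castaneda et al., 2025; Lederer et al., 2026) or restore feasibility by bandit exploration (Capone et al., 2025). They analyze different algorithms, and the proof in SAE is the only earlier proof of its theorem that we know. The algorithm and assumptions below are taken from SAE. So are the division into three cases and the observation that the orthogonal perturbations do not change the predicted CBF value.

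The remaining tools are classical. Bounding the loss of a greedy action by the parameter error is standard in linear bandits (Rusmevichientong & Tsitsiklis, 2010). Estimating a slope from $m+1$ values is standard in derivative-free optimization (Berahas et al., 2022). We also use Lipschitz margins for sampled controllers (Breeden et al., 2022), the usual first-exit argument for strict barriers, and counting by information gain (Srinivas et al., 2012). Like SAE, we import a confidence bound for kernel regression (Abbasi-Yadkori, 2012; Durand et al., 2018). Its dependence on the GP noise parameter is discussed by Fiedler et al. (2024).

**Contributions.**

1. We prove the safety theorem from two short facts about affine functions, without using any lemma of SAE.
2. We prove it under a weaker condition on the robustness margin and the sampling time.
3. We derive a bound on the number of triggers from the same affine identity.

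Section 2 states the assumptions, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 compares the two proofs. The proofs are in Appendix A.

## 2 PROBLEM FORMULATION

Let $f$ and $G$ be locally Lipschitz on an open set $\mathcal X\subset\mathbb R^n$, and consider

$$\dot x=f(x)+G(x)u,\qquad u\in\mathcal U=\{u\in\mathbb R^m:\|u\|\le1\}.$$

The safe set is $\mathcal C=\{x\in\mathcal X:h(x)\ge0\}$ for a continuously differentiable $h$, and $x(0)\in\mathcal C$. For an extended class-$\mathcal K_\infty$ function $\alpha$, write

$$H(x,u)=\nabla h(x)^\top\big(f(x)+G(x)u\big)+\alpha(h(x))=\phi(x)+\psi(x)^\top u .$$

A nominal model supplies approximations $\tilde\phi$ and $\tilde\psi$. Put $\tilde H=\tilde\phi+\tilde\psi^\top u$.

**Assumption 1 (Data).** The set $\mathcal C$ is compact. A sample at $z=(x,u)$ has label $H(z)-\tilde H(z)+\omega$. The noise variables are i.i.d. and $R$-sub-Gaussian, and each is independent of the past, including its sample location.

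**Assumption 2 (Regularity).** The kernels $k_\phi,k_{\psi_1},\dots,k_{\psi_m}$ are stationary and differentiable. The traces of their mixed Hessians on the diagonal are at most $L_{k_\phi}$ and $L_{k_{\psi_i}}$. In the associated reproducing kernel Hilbert spaces (RKHSs), $\|\phi-\tilde\phi\|\le B_\phi$ and $\|\psi_i-\tilde\psi_i\|\le B_{\psi_i}$.

**Assumption 3 (Margin).** There are $\theta>0$ and $\epsilon\in(0,1)$ such that each $x\in\mathcal C$ admits an input $v$ with $\|v\|\le1-\epsilon$ and $H(x,v)\ge\theta$.

**Problem Setting:** We want to show that, with probability at least $1-\delta$, the algorithm of SAE keeps $x(t)$ in $\mathcal C$ for all $t\ge0$.

## 3 THE STRUCTURED EXPLORATION ALGORITHM

### 3.1 The Gaussian Process Safety Filter

The residual $H-\tilde H$ is modeled by a centered GP with noise parameter $\sigma_{\rm on}>0$ and kernel

$$k(z,z')=k_\phi(x,x')+\sum_{i=1}^m u_iu_i'\,k_{\psi_i}(x,x').$$

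Given samples $z_1,\dots,z_N$ with labels $y$, Gram matrix $K$ and $\mathbf k(z)=(k(z,z_j))_j$, the posterior is

$$\mu(z)=\mathbf k(z)^\top(K+\sigma_{\rm on}^2I)^{-1}y,\qquad \sigma^2(z)=k(z,z)-\mathbf k(z)^\top(K+\sigma_{\rm on}^2I)^{-1}\mathbf k(z).$$

The estimate $\hat H=\tilde H+\mu=\hat\phi+\hat\psi^\top u$ is affine in $u$. Moreover, $\sigma(x,u)=\|\Sigma(x)^{1/2}[1;u]\|$, where $\Sigma(x)$ is the posterior covariance of the $m+1$ coefficients. The safety filter returns the input in $\mathcal U$ closest to a nominal input $\pi_{\rm nom}(x)$ subject to

$$\hat H(x,u)-\beta\sigma(x,u)\ge\eta_1. \tag{1}$$

### 3.2 The Event Trigger and the Probes

At the current state $x$, choose an orthonormal basis $d_0,\dots,d_{m-1}$ with $\hat\psi(x)=\|\hat\psi(x)\|d_0$. The *anchor* $\hat u=(1-\epsilon)d_0$ maximizes $\hat H(x,\cdot)$ over $\|u\|\le1-\epsilon$. The *probes* are

$$u_i=(1-\epsilon)d_0+\epsilon d_i\in\mathcal U,\qquad i=0,\dots,m-1. \tag{2}$$

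In particular, $u_0=d_0$. With $S(x)=\max_{u\in\mathcal U}\sigma(x,u)$, the trigger condition is

$$\hat H(x,\hat u)\le3\beta S(x)+\eta_2. \tag{3}$$

For a sampling time $T_s>0$, SAE Algorithm 1 divides time into *blocks*. It tests (3) at the start $t$ of each block.

- If (3) fails, the block is a *filter block* $[t,t+T_s)$. The filter output is held, and the posterior does not change.
- If (3) holds, the block is an *exploration block* $[t,t+mT_s)$. The probe $u_i$ is held on $[t+iT_s,t+(i+1)T_s)$, and a sample at $(x(t+iT_s),u_i)$ is added to the data.

If $\eta_1\le\eta_2$, the anchor satisfies (1) whenever (3) fails, so the filter is always feasible when it is called. The statement in SAE puts no upper bound on $\eta_1$ and presupposes that the control signal is defined. For $\eta_1>\eta_2$, our conclusions likewise hold for as long as it is defined.

## 4 THEORETICAL GUARANTEES

We use the constants of SAE. Let $\Delta>0$ bound the speed on $\mathcal C\times\mathcal U$. Let $L_H=L_\phi+\|L_\psi\|>0$ and $L_{\sigma^2}$ be Lipschitz constants on $\mathcal C$ of $H(\cdot,u)$ and $\sigma^2(\cdot,u)$, valid for all $u\in\mathcal U$ and all posteriors that occur (see Appendix B). Put

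$$a=L_H\Delta T_s,\qquad r^2=L_{\sigma^2}\Delta T_s,\qquad \sigma_0^2=k_\phi(x,x),\qquad \underline\sigma^2=\frac{\sigma_{\rm on}^2\bar k}{\sigma_{\rm on}^2+\bar k},$$

where $\bar k=\sigma_0^2+\max_i k_{\psi_i}(x,x)$. Thus $a$ and $r^2$ bound the changes of $H$ and $\sigma^2$ over one sampling period.

Fix a compact set $\Omega\supset\mathcal C\times\mathcal U$ containing any initial sample locations. Let $\gamma_N$ be the maximum of $\log\det(I+\sigma_{\rm on}^{-2}K)$ over at most $N$ points of $\Omega$. With $B=B_\phi+\sum_iB_{\psi_i}$, set

$$\Xi_1(\bar N,\delta)=B+\frac{R}{\sigma_{\rm on}}\sqrt{\gamma_{\bar N}+2\log(1/\delta)}. \tag{4}$$

### 4.1 Closed-Loop Safety

**Theorem 1 (Probabilistic Safety).** *Let Assumptions 1–3 hold. Suppose that (3) fails at $t=0$, that the data never exceed $\bar N$ samples, and that $\beta\ge\Xi_1(\bar N,\delta)$. If*

$$\eta_1\ge a, \tag{5a}$$

$$\eta_2\ge(m+1)a+2\beta r, \tag{5b}$$

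$$\theta\ge ma+2\beta\sqrt m\Big(\sigma_0+\frac2\epsilon\big(\underline\sigma+\sqrt m\,r\big)\Big), \tag{5c}$$

*then, with probability at least $1-\delta$, $x(t)\in\mathcal C$ for all $t\ge0$.*

Each condition in (5) excludes one way of leaving $\mathcal C$. Conditions (5a) and (5b) are exactly the conditions $\eta_1\ge\Xi_3$ and $\eta_2\ge\Xi_4$ of SAE, given there by (57) and (58). Condition (5c) is weaker than the conditions given there by (55) and (56), as the next result records.

**Corollary 1 (SAE Theorem 1).** *Let $P=\big((m+1)^3/m+\epsilon^2\big)L_{\sigma^2}$. Theorem 1 remains true if (5c) is replaced by*

$$\Gamma:=\theta-2\beta(m+1)^{3/2}\sqrt{\sigma_0^2+2\underline\sigma^2/\epsilon^2}>0,\qquad \sqrt{T_s}\le\Xi_2:=\frac{\sqrt{\beta^2P+L_H\Gamma\epsilon^2}-\beta\sqrt P}{\epsilon L_H\sqrt{m\Delta}}.$$

The main text of SAE asserts that a threshold $\Xi_1(\bar N,\delta)$ exists, and (4) provides one. Its appendix proposes $B+R\sqrt{2\gamma_{\bar N}+1+\log(1/\delta)}$, without the factor $1/\sigma_{\rm on}$. With that value the theorem is false (Appendix C). Our proof uses (4) only to obtain the confidence bound (6) below, so it applies to every $\beta$ for which that bound is valid.

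### 4.2 The Number of Triggers

**Theorem 2 (Sample Complexity).** *Let Assumptions 1–3 and (5) hold. Suppose that the initial data set is empty, that (3) fails at $t=0$, and that*

$$\zeta:=\frac{\theta-\eta_2}{4\beta}-(1+\sqrt m)\sigma_0>0,\qquad \nu:=\frac{\epsilon^2\zeta^2}{4m}-(m-1)r^2>0 .$$

*Let $\kappa\ge1$ be an integer with $\kappa\ge(1+\sigma_{\rm on}^2/\nu)\gamma_\kappa$ and $\beta\ge\Xi_1(\kappa m,\delta)$. Then, with probability at least $1-\delta$, the state stays in $\mathcal C$ and fewer than $\kappa$ triggers occur.*

For $m\ge2$, where the explicit thresholds of SAE Theorem 2 are defined, this implies the trigger bound derived there (Appendix A.4).

## 5 COMPARISON WITH THE ORIGINAL PROOF

Both proofs start from a confidence bound, the variance after one observation, and Lipschitz continuity. SAE then certifies each probe through its own lower confidence bound. A future probe can point anywhere, so this requires a variance bound on all of $\mathcal U$. The development occupies SAE Lemmas 3–7, Propositions 1–2 and the final case analysis, with numbered equations (17)–(77).

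We instead subtract the value of a safe input from the value of the probe. This leaves a single quantity to estimate, the gain error $\|\hat\psi-\psi\|$, at a single state and under a single posterior.

| Step | SAE | This paper |
|---|---|---|
| Safety of the probes | Separate lemmas for the first and later probes, then a proposition for the sequence | One comparison (Lemma 2) |
| Effect of exploration | Change of basis in $\mathbb R^{m+1}$, coefficient bounds, Young's inequality, uniform variance bound | One identity (Lemma 3) |
| Invariance | Verification on every interval, then Nagumo's theorem | Sign of one derivative at the first exit |
| Dimension factor on $\sigma_0$ and $\underline\sigma/\epsilon$ | Order $m^{3/2}$ | Order $m^{1/2}$ |

## 6 CONCLUSION AND OPEN PROBLEMS

Structured exploration is safe because each probe is as good as any input of norm at most $1-\epsilon$, up to twice the gain error. After a filter block, the inactive trigger bounds this error. After an exploration block, the new samples bound it.

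**Limitations and Open Problems.** Like the original condition, (5c) requires the prior drift uncertainty $\beta\sigma_0$ to be small relative to $\theta$. The reason is that $m$ probes cannot determine $m+1$ coefficients. It would be useful to know how far an additional safe probe can relax this requirement. The results also require known bounds on the RKHS norms.

## A PROOFS FOR THEORETICAL GUARANTEES

### A.1 Standard Facts on GP Regression

**Lemma 1 (Confidence Bound; Durand et al., 2018, Theorem 2.1).** *Let $k$ be a continuous kernel on a compact set $\Omega$, and let $F$ belong to its RKHS. Suppose that $y_j=F(z_j)+\omega_j$, where, for some filtration, the locations $z_j\in\Omega$ are predictable and the noise is adapted and conditionally $R$-sub-Gaussian. Write $\mu_N,\sigma_N$ for the posterior after $N$ samples, and put $I_N=\sum_{j\le N}\log\big(1+\sigma_{j-1}^2(z_j)/\sigma_{\rm on}^2\big)$. With probability at least $1-\delta$, for all $N\ge0$ and $z\in\Omega$,*

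$$|\mu_N(z)-F(z)|\le\Big(\|F\|_k+\frac R{\sigma_{\rm on}}\sqrt{I_N+2\log(1/\delta)}\Big)\sigma_N(z).$$

Successive Schur complements give $I_N=\log\det(I+\sigma_{\rm on}^{-2}K)\le\gamma_N$. Our kernel has the feature map $(x,u)\mapsto\big(k_\phi(\cdot,x),(u_ik_{\psi_i}(\cdot,x))_i\big)$, so $\|H-\tilde H\|_k\le B$. Apply Lemma 1 to the samples collected up to the first exit from $\mathcal C$, followed by dummy samples if there are only finitely many. For $\beta\ge\Xi_1(\bar N,\delta)$, with probability at least $1-\delta$, each resulting posterior with at most $\bar N$ samples satisfies

$$|\hat H(x,u)-H(x,u)|\le\beta\sigma(x,u)\qquad\text{on }\mathcal C\times\mathcal U. \tag{6}$$

We work on this event. The rest of Appendix A is deterministic.

Deleting samples cannot decrease a Gaussian conditional variance. Deleting all samples, or all but one, therefore gives

$$\sigma(x,0)\le\sigma_0,\qquad \sigma^2(z)\le\frac{\sigma_{\rm on}^2k(z,z)}{\sigma_{\rm on}^2+k(z,z)}\le\underline\sigma^2\quad\text{for each sampled }z\in\mathcal C\times\mathcal U. \tag{7}$$

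Finally, suppose that the trajectory moves from $x'$ to $x$ within $\mathcal C$ in time $pT_s$, where $p\ge0$ is real. For a fixed input and a fixed posterior, the definitions of $a$ and $r$ give

$$|H(x,u)-H(x',u)|\le pa,\qquad |\sigma(x,u)-\sigma(x',u)|^2\le|\sigma^2(x,u)-\sigma^2(x',u)|\le pr^2. \tag{8}$$

### A.2 Two Properties of the Probes

**Lemma 2 (Comparison).** *If $u$ is a probe constructed at $x$ and $\|v\|\le1-\epsilon$, then*

$$H(x,u)\ge H(x,v)-2\|\hat\psi(x)-\psi(x)\|.$$

*Proof.* By (2), $\hat\psi^\top u\ge(1-\epsilon)\|\hat\psi\|\ge\hat\psi^\top v$. Hence $\psi^\top(u-v)\ge(\psi-\hat\psi)^\top(u-v)\ge-2\|\hat\psi-\psi\|$. □

**Lemma 3 (Interpolation).** *Let $u_0,\dots,u_{m-1}$ be given by (2) for any orthonormal basis. If $e(u)=e(0)+b^\top u$, then*

$$\|b\|\le\sqrt m\Big(|e(0)|+\frac2\epsilon\max_i|e(u_i)|\Big).$$

*Proof.* The $m$ coordinates of $b$ in this basis are

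$$b^\top d_i=\frac{e(u_i)-(1-\epsilon)e(u_0)}{\epsilon}-e(0).\qquad\square$$

### A.3 Probabilistic Safety

*Proof of Theorem 1.* The input is piecewise constant and $\mathcal C$ is compact, so the solution can be continued as long as it lies in $\mathcal C$. Suppose that $\tau=\inf\{s\ge0:h(x(s))<0\}$ is finite, and let $u$ be the input held at $\tau$. The trajectory lies in $\mathcal C$ up to $\tau$, and $h(x(\tau))=0$. Thus $H(x(\tau),u)$ is the right derivative of $h(x(\cdot))$ at $\tau$, which is at most $0$.

Let $[t,t+jT_s)$ be the block containing $\tau$. Write $x=x(t)$, and use the posterior available at the start of this block throughout. Since $\tau-t<jT_s$ and $a>0$, (8) gives

$$H(x,u)<ja. \tag{9}$$

We contradict (9) in each of three cases.

*Case 1: a filter block.* Here $j=1$. By (6), (1) and (5a), $H(x,u)\ge\eta_1\ge a$.

In the other cases, $u$ is a probe and $j=m$. There is a preceding block, because (3) fails at time $0$. The error $e=\hat H(x,\cdot)-H(x,\cdot)$ is affine with slope $b=\hat\psi(x)-\psi(x)$. By Lemma 2, it suffices to find $v$ with

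$$\|v\|\le1-\epsilon,\qquad H(x,v)-2\|b\|\ge ma. \tag{10}$$

*Case 2: an exploration block after a filter block.* Let $v$ be the anchor at $x'=x(t-T_s)$. Condition (3) failed at $x'$ under the same posterior, so (8) and (6) give

$$H(x,v)\ge\hat H(x',v)-\beta S(x')-a>2\beta S(x')+\eta_2-a .$$

They also give

$$\|b\|=\max_{w\in\mathcal U}\tfrac12\big(e(w)-e(-w)\big)\le\beta S(x)\le\beta S(x')+\beta r .$$

Now (5b) yields (10).

*Case 3: an exploration block after an exploration block.* The probes $u_i'$ of the preceding block were sampled at most $m$ periods ago. By (6)–(8),

$$|e(0)|\le\beta\sigma_0,\qquad |e(u_i')|\le\beta(\underline\sigma+\sqrt m\,r).$$

Lemma 3 and (5c) give $2\|b\|\le\theta-ma$. The input $v$ from Assumption 3 therefore satisfies (10). □

*Proof of Corollary 1.* Clear the denominator in $\sqrt{T_s}\le\Xi_2$, add $\beta\sqrt P$ to both sides, and square. This gives

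$$ma+2\beta r\sqrt{(m+1)^3/\epsilon^2+m}\le\Gamma .$$

Since $(m+1)^3\ge4m^2\ge3m$, it follows that

$$\theta\ge ma+\frac{4\beta mr}{\epsilon}+2\beta\sqrt m\,\sqrt{3\big(\sigma_0^2+2\underline\sigma^2/\epsilon^2\big)} .$$

By the Cauchy–Schwarz inequality, the last square root is at least $\sigma_0+2\underline\sigma/\epsilon$. Hence (5c) holds. □

### A.4 The Number of Triggers

*Proof of Theorem 2.* Take $\bar N=\kappa m$. The proof of Theorem 1 uses (6) only at the start of the exit block. It therefore excludes an exit before the end of the $\kappa$-th exploration block, and it excludes any exit if there are fewer such blocks.

Suppose that $\kappa$ triggers occur. Consider one of them, at state $x$, with the posterior available then. For $v$ from Assumption 3, (3) and (6) give

$$3\beta S(x)+\eta_2\ge\hat H(x,\hat u)\ge\hat H(x,v)\ge\theta-\beta S(x).$$

Choose a unit vector $w$ such that $e(u)=w^\top\Sigma(x)^{1/2}[1;u]$ attains the value $S(x)$ on $\mathcal U$. Since $|e|\le\sigma(x,\cdot)$, Lemma 3 yields

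$$\frac{\theta-\eta_2}{4\beta}\le S(x)\le(1+\sqrt m)\sigma_0+\frac{2\sqrt m}{\epsilon}\max_i\sigma(x,u_i).$$

Some probe thus has $\sigma^2(x,u_i)\ge\epsilon^2\zeta^2/(4m)$. By (8), the variance at the location where it is sampled is at least $\nu$.

Keep this one sample from each of the $\kappa$ blocks and delete the rest. Each kept sample still has variance at least $\nu$ given the earlier kept samples. Therefore

$$\gamma_\kappa\ge\kappa\log\Big(1+\frac{\nu}{\sigma_{\rm on}^2}\Big)>\frac{\kappa}{1+\sigma_{\rm on}^2/\nu}\ge\gamma_\kappa,$$

a contradiction. □

To compare with SAE Theorem 2, let $m\ge2$, $C_b=\epsilon^2/(m+1)^3$ and $\vartheta=\theta-\eta_2-2\beta\sigma_0/\sqrt{C_b}$. Its thresholds (95) and (97) require

$$\vartheta>0,\qquad m(m-1)r^2\le\nu_0:=\frac{C_b\vartheta^2}{16\beta^2}.$$

From $4(1+\sqrt m)^2\le8(m+1)\le(m+1)^3$ we get $\zeta\ge\vartheta/(4\beta)$. From $\epsilon^2/(4m)\ge mC_b$ we then get $\nu\ge(m-1/m)\nu_0\ge\nu_0$. So $\kappa\ge(1+\sigma_{\rm on}^2/\nu_0)\gamma_\kappa$ suffices in Theorem 2. SAE (105) requires more, namely $\kappa\ge2(1+2\sigma_{\rm on}^2/\nu_0)\gamma_{\kappa m}$. So does its simplified form (98), whose derivation uses $\beta\ge1$.

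## B THE REGULARITY CONSTANTS

The speed bound $\Delta$ exists by compactness.

The constant $L_{\sigma^2}$ can be chosen independently of the data. If $\Phi$ denotes evaluation at the samples, then $\sigma(z)=\|Ak(\cdot,z)\|_k$ for the contraction $A=\sigma_{\rm on}(\Phi^*\Phi+\sigma_{\rm on}^2I)^{-1/2}$. Put $L_k=L_{k_\phi}+\max_iL_{k_{\psi_i}}$. The spectral representation of a stationary kernel and the inequality $2(1-\cos y)\le y^2$ give

$$|\sigma(x,u)-\sigma(x',u)|\le\|k(\cdot,(x,u))-k(\cdot,(x',u))\|_k\le\sqrt{L_k}\,\|x-x'\|.$$

Since $\sigma^2\le\bar k$, one may take $L_{\sigma^2}=2\sqrt{\bar kL_k}$.

The explicit thresholds of SAE presuppose that $L_H$ exists. If $H$ is only continuous, let $a$ be any number strictly larger than

$$\max\{|H(x,u)-H(x',u)|:\ x,x'\in\mathcal C,\ \|x-x'\|\le\Delta T_s,\ u\in\mathcal U\}.$$

Then $H$ changes by less than $ja$ within $j$ periods, for each integer $j\ge1$, and the proof of Theorem 1 is unchanged. By uniform continuity, $a$ can be taken arbitrarily small as $T_s\to0$.

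## C THE CONFIDENCE MULTIPLIER MUST BE CORRECTED

We show that SAE Theorem 1 fails for the value $\beta=B+R\sqrt{2\gamma_{\bar N}+1+\log(1/\delta)}$ from its equation (12).

**System and model.** Take $\dot x=u$ on $\mathbb R$, with $x(0)=0$, $\pi_{\rm nom}\equiv1$, an exact nominal model and no initial data. Let $h(x)=(1-x^2)/(1+x^2)$, so that $\mathcal C=[-1,1]$, $h>-1$ and $|h'|\le2$. Let the noise be uniform on $\{-8,8\}$, so that $R=8$. For small $s>0$, choose

$$k_\phi\equiv s^2,\quad k_\psi\equiv1,\quad\sigma_{\rm on}=s,\quad B=2,\quad\bar N=1,\quad\delta=\tfrac14,\quad\epsilon=\tfrac12,\quad\eta_1=\eta_2=1 .$$

Then $\gamma_1=\log(2+s^{-2})$, so $\beta\to\infty$ and $\beta s\to0$ as $s\to0$. Put $\alpha(y)=\max\{y,4\beta y\}$.

**Hypotheses.** On $\mathcal C$,

$$\alpha(h)+\tfrac12|h'|\ge\frac{1-x^4+2|x|}{(1+x^2)^2}\ge\frac14 ,$$

so Assumption 3 holds with $\theta=1/4$. Since $\sigma_0,\underline\sigma\le s$, we have $\Gamma>0$ for small $s$. Condition (3) fails at $t=0$, because $4\beta>3\beta\sqrt{1+s^2}+1$ for small $s$. The remaining parameter conditions hold once $T_s$ is small enough. We check below that only one sample is taken.

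**Trajectory.** Before the first trigger, the failure of (3) gives $\alpha(h)>3\beta S$ with $S\ge1$. Thus $u=1$ satisfies (1) and is applied. A trigger occurs no later than the first sampling instant with $h\le3/4$, at which the state is still in $\mathcal C$.

The probe is some $u_0\in\{-1,1\}$, and its label is the noise $\omega$. Afterwards, uniformly on $\mathbb R\times\mathcal U$,

$$\mu(x,u)=\frac{\omega(s^2+u_0u)}{1+2s^2}=\omega u_0u+o(1),\qquad \sigma^2(x,u)=s^2+u^2-\frac{(s^2+u_0u)^2}{1+2s^2}=O(s^2).$$

Hence $\beta S=o(1)$, while $\hat H(x,\hat u)\ge-1+\tfrac12(8-2)-o(1)=2-o(1)$ for every $x$. Condition (3) never holds again, so exactly one sample is taken.

With probability $1/2$ we have $\omega u_0=8$. In that case

$$\hat H(x,1)-\beta\sigma(x,1)\ge-1-2+8-o(1)>\eta_1$$

for every $x$. The filter then applies $u=1$ forever, and the state leaves $\mathcal C$. The failure probability is therefore at least $1/2>\delta$.
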